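\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sk}{\mathrm{skew}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\F}{\mathrm{F}}

\title{The Schur Vectors of Normal Matrices by One Residual Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a real normal matrix with skew-symmetric part $\Omega$. Mataigne and Gallivan proved that Schur vectors of $\Omega$ belonging to simple nonzero eigenvalues are Schur vectors of $A$. For $A$ without real eigenvalues and with pairwise distinct imaginary parts, they proved separately that the Schur residual of $A$ is at most $1+\gamma$ times that of $\Omega$. Here $\gamma$ is the largest ratio of a gap in real parts to the corresponding gap in imaginary parts. We deduce both theorems in a few lines from one identity, which needs only the spectral theorem. The argument does not use orthogonality of the computed vectors. It also lowers the factor $1+\gamma$ to $\sqrt{1+\gamma^2}$, which is optimal for every such matrix of size at least four.
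\end{abstract}

\noindent\textbf{Key words.} Normal matrices, skew-symmetric part, real Schur decomposition, residual bounds.

\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 15B57.

\section{Introduction}
The eigenvalue problem of a real skew-symmetric matrix is inexpensive, because it reduces to a bidiagonal singular value problem of half the size \cite{WG}. Mataigne and Gallivan \cite{MG} pass this advantage on to a real normal matrix $A$ by decomposing its skew-symmetric part $\Omega$ first. Their main theorem \cite[Thm.~3.3]{MG} states that the Schur vectors found for simple nonzero eigenvalues of $\Omega$ are already Schur vectors of $A$. Its quantitative counterpart \cite[Thm.~4.4]{MG} bounds the effect of an inexact decomposition of $\Omega$ when all eigenvalues of $\Omega$ are simple and nonzero.

In \cite{MG}, these two results have separate proofs. The first one identifies the invariant subspaces of $\Omega$ by block equations, determines by induction all orthogonal matrices that commute with the relevant Schur block, and compares invariance groups \cite[Lemmas~2.4, 3.2, A.1 and~A.2]{MG}. The second one splits the residual into $2\times2$ Sylvester equations and estimates their solutions with \cite[Thm.~VII.2.8]{Bhatia}. A further argument deals with vectors that are not exactly orthonormal \cite[Cor.~4.5]{MG}. The recent Jacobi-like algorithm of Mataigne and Absil \cite{MA} quotes the first theorem from \cite{MG} and builds on the perturbation analysis given there.

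Our ingredients are classical. It is standard that a matrix commuting with $\Omega$ preserves the eigenspaces of $\Omega$. This also gives a short route to the exact theorem, but no error bound. Writing a squared Frobenius norm as a weighted sum of squared distances between eigenvalues is the idea of Hoffman and Wielandt \cite{HW}. The closest general result is due to Kittaneh \cite{Kit}: if $N,M$ are normal and $f$ is $L$-Lipschitz on the union of their spectra, then $\|f(N)X-Xf(M)\|_\F\le L\|NX-XM\|_\F$ for all $X$. Our bound \eqref{eq:bound} becomes an instance of this inequality once $A$ is viewed as a function of $\Omega$, although we prove it directly. Finally, He and Kressner \cite[proof of Thm.~6]{HK} control the residuals of commuting symmetric matrices by ratios of eigenvalue gaps, in combination with perturbation theory for invariant subspaces.

\paragraph{Contributions}
We observe that the Schur residuals of $A$ and of $\Omega$ are weighted sums of squares \emph{with the same weights} (Lemma~\ref{lem:identity}). Theorems~3.3 and~4.4 of \cite{MG} then follow, under their original hypotheses or weaker ones, by comparing the two sums term by term. Since the weights never have to be estimated, the proof needs no invariance group, no induction and no bound on the solution of a Sylvester equation. In the setting of the second theorem, it also yields the optimal constant. We do not revisit the error bounds for repeated imaginary parts and for real eigenvalues \cite[Thms.~4.6 and~4.7]{MG}.

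\paragraph{Overview}
Section~\ref{sec:prelim} establishes the identity. Section~\ref{sec:exact} applies it in exact arithmetic, and Section~\ref{sec:accuracy} applies it to inexact Schur vectors.

\paragraph{Notation}
For a real square matrix $A$, we set $\sk(A):=\frac12(A-A^\top)$. The set of real $n\times q$ matrices with orthonormal columns is $\mathrm{St}(n,q)$, and $\mathrm{O}(n):=\mathrm{St}(n,n)$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_\F$. Throughout, $A\in\mathbb{R}^{n\times n}$ is normal and $\Omega:=\sk(A)$.

\section{Preliminaries}\label{sec:prelim}
\subsection{The spectral theorem and Schur blocks}
The only outside result that we use is the following.

\begin{property}[{\cite[Thm.~2.5.3]{HJ}}]
There are a unitary matrix $U=[u_1\ \cdots\ u_n]$ and numbers $\alpha_1,\dots,\alpha_n\in\mathbb{C}$ such that $A=U\diag(\alpha_1,\dots,\alpha_n)U^*$.
\end{property}

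Because $A$ is real, $A^\top=A^*$, and therefore
\begin{equation}\label{eq:omega}
\Omega=U\diag(i\im\alpha_1,\dots,i\im\alpha_n)U^*.
\end{equation}
To complex numbers $\mu_j=d_j+i\sigma_j$, $j=1,\dots,k$, with $d_j,\sigma_j\in\mathbb{R}$, we associate the matrix
\begin{equation}\label{eq:S}
S:=\begin{bmatrix}D&-\Sigma\\ \Sigma&D\end{bmatrix},\qquad
D:=\diag(d_1,\dots,d_k),\quad \Sigma:=\diag(\sigma_1,\dots,\sigma_k).
\end{equation}
Note that $\sk(S)$ is the matrix associated to $i\sigma_1,\dots,i\sigma_k$. When all $\sigma_j$ are positive, $S$ is a real Schur form in the permuted convention of \cite{MG}, where one writes $\mu_j=\lambda_je^{i\theta_j}$, $D=\Lambda\cos(\Theta)$ and $\Sigma=\Lambda\sin(\Theta)$. If moreover $A=QSQ^\top$ with $Q\in\mathrm{O}(2k)$, we speak of a real Schur decomposition (RSD).

\subsection{The residual identity}
\begin{lemma}\label{lem:identity}
Let $S$ be as in \eqref{eq:S} and let $V=[v_1\ \cdots\ v_{2k}]\in\mathbb{R}^{n\times2k}$ be arbitrary. Set $z_j:=v_j-iv_{k+j}$ and $w_{lj}:=|u_l^*z_j|^2$. Then, summing over $1\le l\le n$ and $1\le j\le k$,
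\begin{align}
\|AV-VS\|_\F^2&=\sum_{l,j}w_{lj}\,|\alpha_l-\mu_j|^2,\label{eq:sumA}\\
\|\Omega V-V\sk(S)\|_\F^2&=\sum_{l,j}w_{lj}\,(\im\alpha_l-\sigma_j)^2.\label{eq:sumO}
\end{align}
\end{lemma}
\begin{proof}
Columns $j$ and $k+j$ of $AV-VS$ are the two real vectors in parentheses in
\[
(A-\mu_jI)z_j=(Av_j-d_jv_j-\sigma_jv_{k+j})-i\,(Av_{k+j}+\sigma_jv_j-d_jv_{k+j}).
\]
Hence $\|AV-VS\|_\F^2=\sum_j\|(A-\mu_jI)z_j\|_2^2$. Expanding $z_j$ in the orthonormal eigenbasis $u_1,\dots,u_n$ gives \eqref{eq:sumA}. By \eqref{eq:omega}, the same computation applies to $\Omega$ and $i\sigma_j$ with the same basis, and it gives \eqref{eq:sumO}.
\end{proof}

\section{The Schur vectors in exact arithmetic}\label{sec:exact}
\subsection{The eigenvalues determined by their imaginary parts}
If $i\sigma_j$ is a simple eigenvalue of $\Omega$, then \eqref{eq:omega} shows that exactly one eigenvalue $\mu_j$ of $A$ has imaginary part $\sigma_j$. The next statement therefore contains \cite[Thm.~3.3]{MG}.

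\begin{theorem}\label{thm:exact}
For $j=1,\dots,k$, let $\sigma_j>0$ and assume that $\mu_j=d_j+i\sigma_j$ is the only point of the spectrum of $A$ with imaginary part $\sigma_j$. Let $S$ be as in \eqref{eq:S}. Then, for every $V\in\mathbb{R}^{n\times2k}$,
\[
\Omega V=V\begin{bmatrix}0&-\Sigma\\ \Sigma&0\end{bmatrix}
\quad\Longrightarrow\quad
AV=V\begin{bmatrix}D&-\Sigma\\ \Sigma&D\end{bmatrix}.
\]
If such a matrix $V$ belongs to $\mathrm{O}(n)$, then $A=VSV^\top$ is an RSD.
\end{theorem}
\begin{proof}
The sum \eqref{eq:sumO} is zero, so each of its terms is zero. Thus, for every pair $(l,j)$, either $w_{lj}=0$ or $\im\alpha_l=\sigma_j$, and in the latter case $\alpha_l=\mu_j$. Every term of \eqref{eq:sumA} is therefore zero, that is, $AV=VS$. For the last claim, multiply on the right by $V^\top$.
\end{proof}

\subsection{The remaining eigenvalues}
For completeness, we recover the two companion results \cite[Thms.~3.4 and~3.5]{MG} by the standard argument on commuting matrices. They are not used elsewhere in this paper. Eigenvalues are counted with multiplicity, and $J:=\left[\begin{smallmatrix}0&-I_m\\ I_m&0\end{smallmatrix}\right]$.

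\begin{proposition}
\emph{(a)} Suppose that $A$ has exactly $m$ eigenvalues with imaginary part $\sigma>0$, and that $V\in\mathrm{St}(n,2m)$ satisfies $\Omega V=\sigma VJ$. Then there are a symmetric $\widetilde H$ and a skew-symmetric $\widetilde\Omega$ such that
\[
AV=V\begin{bmatrix}\widetilde H&-\widetilde\Omega-\sigma I_m\\ \widetilde\Omega+\sigma I_m&\widetilde H\end{bmatrix}.
\]
\emph{(b)} Suppose that $A$ has exactly $r$ real eigenvalues, and that $V\in\mathrm{St}(n,r)$ satisfies $\Omega V=0$. Then $AV=VM$ with $M$ symmetric.
\end{proposition}
\begin{proof}
Put $\sigma=0$ in case (b). In both cases, the columns of $V$ lie in $\ker(\Omega^2+\sigma^2I)$, and by \eqref{eq:omega} their number is the dimension of this kernel. The symmetric matrix $H:=A-\Omega$ commutes with $\Omega$, so it preserves the kernel. Hence $HV=VM$, where $M=V^\top HV$ is symmetric. This proves (b). In case (a), we get $AV=V(M+\sigma J)$, and $H\Omega V=\Omega HV$ gives $MJ=JM$. Thus $M=\left[\begin{smallmatrix}\widetilde H&-\widetilde\Omega\\ \widetilde\Omega&\widetilde H\end{smallmatrix}\right]$, and the symmetry of $M$ gives $\widetilde H^\top=\widetilde H$ and $\widetilde\Omega^\top=-\widetilde\Omega$.
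\end{proof}

\section{Analysis of the accuracy}\label{sec:accuracy}
In this section, we adopt the hypotheses on $A$ of \cite[Thm.~4.4]{MG}. Namely, $n=2p$ and $A=QSQ^\top$ is an RSD, with $S$ as in \eqref{eq:S} for $k=p$ and with $\sigma_1,\dots,\sigma_p$ positive and pairwise distinct. The eigenvalues of $A$ are then $d_j\pm i\sigma_j$. We define
\begin{equation}\label{eq:gamma}
\gamma:=\max_{m\neq j}\left|\frac{d_m-d_j}{\sigma_m-\sigma_j}\right|,
\end{equation}
with $\gamma:=0$ if $p=1$.

\subsection{Sensitivity of the residual}
\begin{theorem}\label{thm:accuracy}
Under the hypotheses of this section, every $\widehat Q\in\mathbb{R}^{2p\times2p}$ satisfies
\begin{equation}\label{eq:bound}
\|A\widehat Q-\widehat QS\|_\F\le\sqrt{1+\gamma^2}\;\|\Omega\widehat Q-\widehat Q\,\sk(S)\|_\F.
\end{equation}
If $A$ is orthogonal, so that $\mu_j=e^{i\theta_j}$ with $\theta_j\in(0,\pi)$, then $\gamma=\max_{m\ne j}\bigl|\tan\frac{\theta_m+\theta_j}{2}\bigr|$.
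\end{theorem}
\begin{proof}
Each $\alpha_l$ equals $d_m\pm i\sigma_m$ for some $m$. Since $\sigma_m,\sigma_j>0$, we have for every $j$, including $j=m$,
\[
|d_m-d_j|\le\gamma\,|\sigma_m-\sigma_j|\le\gamma\,|{\pm\sigma_m}-\sigma_j|.
\]
Hence $|\alpha_l-\mu_j|^2\le(1+\gamma^2)(\im\alpha_l-\sigma_j)^2$. Comparing \eqref{eq:sumA} with \eqref{eq:sumO} for $V=\widehat Q$ gives \eqref{eq:bound}. The last claim follows from the identity $\frac{\cos a-\cos b}{\sin a-\sin b}=-\tan\frac{a+b}{2}$, valid when $\sin a\ne\sin b$.
\end{proof}

In \cite[Thm.~4.4]{MG}, the matrix $\widehat Q$ is orthogonal and $\|\Omega\widehat Q-\widehat Q\,\sk(S)\|_\F\le\tau\varepsilon_{\mathrm m}\|A\|_\F$, where $\varepsilon_{\mathrm m}$ is the machine precision. As $\sqrt{1+\gamma^2}\le1+\gamma$, inequality \eqref{eq:bound} gives the conclusion of that theorem,
\[
\|A\widehat Q-\widehat QS\|_\F\le\tau\varepsilon_{\mathrm m}\|A\|_\F\,(1+\gamma).
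\]
Since $\widehat Q$ is arbitrary in Theorem~\ref{thm:accuracy}, the same bound holds when $\widehat Q$ is not orthogonal, without the additional terms of \cite[Cor.~4.5]{MG}.

\subsection{Optimality of the constant}
The constant cannot be lowered, even for orthogonal matrices $\widehat Q$ with small residuals.

\begin{proposition}
Under the hypotheses of this section and for $p\ge2$, there are matrices $\widehat Q\in\mathrm{O}(2p)$ arbitrarily close to $Q$ for which the two sides of \eqref{eq:bound} are equal and nonzero.
\end{proposition}
\begin{proof}
Let the pair $(m,j)$ attain the maximum in \eqref{eq:gamma}. Let $G\in\mathrm{O}(p)$ be the rotation by an angle $\varphi\in(0,\pi)$ in the coordinate plane $(m,j)$, and take $\widehat Q:=Q\,\diag(G,G)$. Then
\[
Q^\top(A\widehat Q-\widehat QS)=\begin{bmatrix}DG-GD&-(\Sigma G-G\Sigma)\\ \Sigma G-G\Sigma&DG-GD\end{bmatrix}.
\]
Only the entries $(m,j)$ and $(j,m)$ of each block can be nonzero, and we find
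\[
\|A\widehat Q-\widehat QS\|_\F^2=4\sin^2(\varphi)\left((d_m-d_j)^2+(\sigma_m-\sigma_j)^2\right).
\]
Since $\Omega=Q\,\sk(S)Q^\top$, replacing $D$ by $0$ gives $\|\Omega\widehat Q-\widehat Q\,\sk(S)\|_\F^2=4\sin^2(\varphi)(\sigma_m-\sigma_j)^2>0$. The ratio of these two quantities is $1+\gamma^2$, and $\widehat Q\to Q$ as $\varphi\to0$.
\end{proof}

\section{Conclusion}
The Schur residual of a real normal matrix measures distances between eigenvalues. The residual of its skew-symmetric part measures the vertical components of those distances, with the same weights. When the imaginary parts determine the eigenvalues under consideration, the two residuals vanish together. When all imaginary parts are nonzero and distinct, their ratio is at most $\sqrt{1+\gamma^2}$. These two observations prove the main theorem of \cite{MG} and its quantitative counterpart.

\end{document}
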